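\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\ull}{U_{LO}^{LO}}
\newcommand{\ulh}{U_{LO}^{HI}}
\newcommand{\uhl}{U_{HI}^{LO}}
\newcommand{\uhh}{U_{HI}^{HI}}

\begin{document}

\title{EDF-VD with Degraded Quality Guarantees:\\
A Counterexample and Short Proofs of Two Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the utilization-based test that Liu et al.\ (2016) gave for
EDF-VD scheduling of implicit-deadline imprecise mixed-criticality tasks on one
processor. Their theorem cannot be proved as stated: a set of three tasks passes
the test and misses a high-criticality deadline for every deadline scaling factor.
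We give short, self-contained proofs of two repairs. The first keeps the algorithm
and strengthens the test, with speedup factor at most $3/2$. The second keeps the
test, its whole range of scaling factors and its speedup function with maximum
$4/3$, but adds to the algorithm a reservation for the degraded budgets. The
reservation is fluid, or time-sliced when periods and release times are integers.
The counterexample and the second repair also apply to the elastic
mixed-criticality model.
\end{abstract}

\section{Introduction}
A mixed-criticality (MC) system runs tasks of different importance on one platform.
In the classical model, low-criticality work is abandoned once a high-criticality
job overruns its optimistic execution budget. The \emph{imprecise} mixed-criticality
(IMC) model of Burns and Baruah \cite{BB13} keeps low-criticality tasks running
after an overrun, on smaller budgets.

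Liu et al.\ \cite{Liu16} analyzed this model under EDF with virtual deadlines
(EDF-VD). Their main result \cite[Theorem~3]{Liu16} asserts that EDF-VD with scaling
factor $x$ is correct whenever
\begin{equation}\label{eq:old}
\begin{aligned}
\ull+\uhl/x&\le 1,\\
x\ull+(1-x)\ulh+\uhh&\le 1 .
\end{aligned}
\end{equation}
(The notation is recalled in Section~\ref{sec:prelim}.) Their argument uses a minimal
failing job set, a case analysis of carry-over jobs and a bound imported from
\cite{Bar12}. They then obtain a speedup function by solving a non-convex
optimization problem.

Our aim was a simpler proof of this result. That aim cannot be met literally, because
\emph{the result is false for the algorithm described in} \cite{Liu16}. Either the
test or the algorithm has to change, and one short argument handles both options.
For implicit-deadline sporadic tasks with two criticality levels on a preemptive
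uniprocessor, our contributions are the following.
\begin{itemize}
\item We give a task set that satisfies \eqref{eq:old} for a range of $x$, and on
which EDF-VD fails for every $x\in(0,1]$; see Section~\ref{sec:example}.
\item We prove a corrected sufficient test for unmodified EDF-VD; see
Theorem~\ref{thm:main}. The proof compares demand with supply on two intervals and
multiplies the two inequalities. The test has speedup factor at most $3/2$; see
Theorem~\ref{thm:32}.
\item We deduce that \eqref{eq:old}, unchanged, is sufficient once the degraded
budgets are served from a constant-rate reservation; see Theorem~\ref{thm:res}.
For this algorithm we recover the speedup function of \cite{Liu16} from two linear
identities; see Theorem~\ref{thm:speed}.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} presents
the model and the counterexample. Sections~\ref{sec:test} and~\ref{sec:speed} prove
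the tests and the speedup bounds. Section~\ref{sec:emc} treats the elastic model, and
Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
Baruah et al.\ \cite{Bar12} proved \eqref{eq:old} and the speedup factor $4/3$ for the
classical case $\ulh=0$; see also \cite{Bar15}. Our counterexample does not affect
their results, and we reprove their test along the way. The instants called $a$ and
$p$ in our proof come from their analysis. Counting demand in a busy window is a
standard technique for EDF \cite{LL73,BMR90}.

All statement numbers from \cite{Liu16} refer to its arXiv version. The later journal
paper \cite{Liu18} also contains a demand-based test, about which we claim nothing.
We know of no earlier counterexample to \eqref{eq:old}. The mechanism behind ours was,
however, observed by Gu and Easwaran \cite[Example~2]{GE16}: before the mode switch,
EDF-VD may run the dispensable part of one low-criticality job while the guaranteed
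part of another waits. They split each low-criticality budget into these two parts, as
we do, and give the guaranteed part a virtual deadline. Their range of scaling factors
is in general narrower than that of \eqref{eq:old}.

Baruah, Burns and Guo \cite{BBG16} obtained speedup factor $4/3$ for the IMC model with
a fluid algorithm. We credit to them the idea of setting capacity aside for the degraded
service and treating the remainder as a classical MC system. Our second repair runs
EDF-VD on that remainder. The elastic MC model is due to Su and Zhu \cite{SZ13}.

\section{Preliminaries}\label{sec:prelim}
This section fixes the model and the algorithm, both as in \cite{Liu16}, and then gives
the counterexample.

\subsection{Imprecise Mixed-Criticality Task Model}
A finite task set $\gamma$ runs on one preemptive processor. Task $\tau_i$ has a
criticality, LO or HI, a period $T_i$, and budgets $C_i^{LO}>0$ and $C_i^{HI}\ge0$. We
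have $C_i^{LO}\le C_i^{HI}$ for HI tasks and $C_i^{LO}\ge C_i^{HI}$ for LO tasks. Jobs
of $\tau_i$ are released at nonnegative times at least $T_i$ apart, and each needs at most
the larger budget. A job released at $r$ has deadline $r+T_i$ and \emph{window}
$[r,r+T_i]$. We assume that there is a HI task, since otherwise there is only one mode.

For $X,Y\in\{LO,HI\}$, let $u_i^Y=C_i^Y/T_i$, let $U_X^Y$ be the sum of $u_i^Y$ over the
tasks of criticality $X$, and let $U^Y=U_{LO}^Y+U_{HI}^Y$.

\subsection{Execution Semantics of the IMC Model}
Let $s$ be the first instant at which a HI job has received $C_i^{LO}$ without
completing, with $s=\infty$ if there is none. The system is in LO mode before $s$ and in
HI mode from $s$ on. A job is \emph{pending} from its release until it completes or, for
a LO job, until it has received at least the budget of the current mode.

A task set is \emph{correctly scheduled} if the following holds in every run. Each HI job
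completes by its deadline. Each LO job, by its deadline $d$, completes or receives its
budget, which is $C_i^{LO}$ if $d\le s$ and $C_i^{HI}$ if $d>s$.

\subsection{EDF-VD Scheduling}
Fix $x\in(0,1]$. The \emph{virtual deadline} of a job released at $r$ is $r+xT_i$ for a
HI job and $r+T_i$ for a LO job. Its \emph{current deadline} is its virtual deadline in
LO mode and its deadline in HI mode, so current deadlines never decrease. EDF-VD always
runs a pending job with the earliest current deadline, breaking ties by any fixed rule.

\subsection{A Counterexample}\label{sec:example}
\begin{table}[t]
\centering
\caption{A task set that passes \eqref{eq:old} and fails under EDF-VD}
\label{tab:ex}
\begin{tabular}{|c|c|c|c|c|}
\hline
Task & Criticality & $C_i^{LO}$ & $C_i^{HI}$ & $T_i$\\ \hline
$\tau_1$ & LO & 17 & 0 & 34\\ \hline
$\tau_2$ & LO & 10 & 10 & 35\\ \hline
$\tau_3$ & HI & 1 & 9 & 18\\ \hline
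\end{tabular}
\end{table}

The task set in Table~\ref{tab:ex} has
\[
\ull=\tfrac{11}{14},\quad \ulh=\tfrac27,\quad \uhl=\tfrac1{18},\quad \uhh=\tfrac12 .
\]
It meets the hypotheses of \cite[Theorem~3]{Liu16}, which allows any
$x\in[\frac7{27},\frac37]$. Release all tasks periodically from time $0$. Let every job
need $C_i^{LO}$, except that the second job of $\tau_3$ needs $9$ units.

For every $x\in(0,1]$, EDF-VD runs $\tau_3$ in $[0,1)$ and $\tau_1$ in $[1,18)$. At
time $18$, the job of $\tau_2$ is owed $10$ units by time $35$, in either mode, and the
second job of $\tau_3$ is owed $9$ units by time $36$. These $19$ units do not fit into
$[18,36]$. For $x$ in the allowed range, $\tau_3$ runs in $[18,19)$ and triggers the switch,
$\tau_2$ runs in $[19,29)$, and $\tau_3$ completes at $37$. The extreme budgets are not
essential: with $C_1^{HI}=0.1$ and $C_2^{HI}=9.9$, the set still passes \eqref{eq:old} at
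$x=\frac13$ and still fails.

The faulty step is \cite[Proposition~3]{Liu16}. The four jobs above form a minimal failing
set, and that proposition bounds the deadline of the job of $\tau_1$ by $18+18x<26$,
whereas it is $34$. Its proof discards all jobs released before this job starts to run. But
the job of $\tau_2$ is one of them, and it executes after the switch.

\section{Schedulability Analysis}\label{sec:test}
We sort execution into three kinds. The first $C_i^{HI}$ units of a LO job are
\emph{mandatory work}. The units of a HI job beyond $C_i^{LO}$ are \emph{overrun work}.
Everything else is \emph{base work}. Overrun work runs only in HI mode, and in HI mode LO
jobs run only mandatory work. Write
\begin{align*}
m&=\ulh, & \ell&=\ull-\ulh,\\
h&=\uhl, & e&=\uhh-\uhl,
\end{align*}
and put
\[
w=\ell+h/x,\qquad \sigma_1=1-w-m,\qquad \sigma_2=1-xw-e .
\]
In these terms, \eqref{eq:old} reads $\sigma_1\ge0$ and $\sigma_2\ge m$.

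An interval of length $L$ contains at most $L/T_i$ windows of $\tau_i$. So the jobs whose
windows lie in it have at most $mL$ mandatory work and at most $eL$ overrun work. Base
work is counted in the same way.

\begin{proposition}\label{prop:base}
Let $t\le q$. Consider the jobs released at or after $t$ that have virtual deadline at
most $q$, or are HI jobs with deadline at most $t+(q-t)/x$. Their base work is at most
$w(q-t)$.
\end{proposition}
\begin{proof}
A HI job released at $r\ge t$ with $r+xT_i\le q$ has deadline at most
$r+(q-r)/x\le t+(q-t)/x$. So all the HI windows lie in an interval of length $(q-t)/x$,
and all the LO windows lie in $[t,q]$. The total is at most $h(q-t)/x+\ell(q-t)$.
\end{proof}

\begin{definition}
The \emph{$q$-busy window ending at $t'$} is the longest interval $[t,t')$, possibly
empty, at every instant of which some job with current deadline at most $q$ is pending.
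\end{definition}

Throughout this window, EDF-VD runs jobs with current deadline at most $q$.

\begin{proposition}\label{prop:busy}
Let $[t,t')$ be a $q$-busy window. A job that is pending with current deadline at most
$q$, at any instant from $t$ on, was released at or after $t$.
\end{proposition}
\begin{proof}
Such a job has been pending with current deadline at most $q$ ever since its release. A
release before $t$ would therefore extend the window.
\end{proof}

\subsection{Low Criticality Mode}
The following is the usual EDF argument, as in \cite{Bar12}.

\begin{lemma}\label{lem:lo}
If $\sigma_1\ge0$, every job with virtual deadline $v\le s$ completes or receives
$C_i^{LO}$ by time $v$.
\end{lemma}
\begin{proof}
Suppose that some job does not, and let $[t,v)$ be the $v$-busy window ending at $v$. The
work executed in it, plus the shortfall of that job, exceeds $v-t$. All of this is mandatory
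or base work of jobs with virtual deadline at most $v$, released at or after $t$ by
Proposition~\ref{prop:busy}. Proposition~\ref{prop:base} gives $v-t<(m+w)(v-t)$, which
contradicts $\sigma_1\ge0$.
\end{proof}

\subsection{High Criticality Mode}
We now prove the test for the unmodified algorithm.

\begin{theorem}\label{thm:main}
EDF-VD with factor $x\in(0,1]$ correctly schedules an IMC task set if
\begin{equation}\label{eq:new}
\sigma_1\ge0,\qquad \sigma_2\ge0,\qquad \sigma_1\sigma_2\ge me .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lo}, an incorrect run has a job that is still pending at its deadline
$d\ge s$. Count the work still owed to it as executed, in HI mode, at the instant $d$.

Let $[t_d,d)$ be the $d$-busy window ending at $d$. Every job executed in $[t_d,d]$ has
current deadline at most $d$ when it runs, and was released at or after $t_d$ by
Proposition~\ref{prop:busy}. Let $a$ be the earliest release time of a HI job executed in
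HI mode during $[t_d,d]$, with $a=d$ if there is none. Put
\[
y=d-t_d,\qquad z=d-a,\qquad p=a+xz,
\]
and let $[t_p,a)$ be the $p$-busy window ending at $a$. Since $t_d\le a$ and $p\le d$, the
maximality of the first window gives $t_d\le t_p\le a$.

For $t\in[t_d,d]$, the work executed in $[t,d]$ exceeds $d-t$. Its mandatory part comes from
windows inside $[t_d,d]$, and its overrun part from windows inside $[a,d]$. Writing $W(t)$
for its base part, we get
\begin{equation}\label{eq:demand}
d-t<W(t)+my+ez .
\end{equation}

\emph{First take $t=t_d$.} Proposition~\ref{prop:base} with $q=d$ gives $W(t_d)\le wy$, so
\begin{equation}\label{eq:one}
\sigma_1y<ez .
\end{equation}

\emph{Next take $t=t_p$.} If $a<s$, the job defining $a$ is pending throughout $[a,s)$ with
virtual deadline at most $p$. So every job executed in $[t_p,\max\{a,s\})$ has current, and
hence virtual, deadline at most $p$. By Proposition~\ref{prop:busy} it was released at or
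after $t_p$. In $[\max\{a,s\},d]$, base work is executed only by HI jobs with windows inside
$[a,d]$, and
\[
d=a+(p-a)/x\le t_p+(p-t_p)/x .
\]
Proposition~\ref{prop:base} with $q=p$ covers both groups of jobs together, so
$W(t_p)\le w(p-t_p)$. As $w\le1$, this is at most $(a-t_p)+xwz$. Since $d-t_p=(a-t_p)+z$,
inequality \eqref{eq:demand} becomes
\begin{equation}\label{eq:two}
\sigma_2z<my .
\end{equation}

The left sides of \eqref{eq:one} and \eqref{eq:two} are nonnegative. Multiplying gives
$\sigma_1\sigma_2\,yz<me\,yz$, which contradicts \eqref{eq:new}.
\end{proof}

If \eqref{eq:two} had $mz$ on its right side, we would obtain \eqref{eq:old}. The extra
term $m(y-z)$ allows for mandatory work left over from before $a$, such as that of $\tau_2$
in the counterexample. Two parts of \cite[Theorem~3]{Liu16} do hold as stated.

\begin{corollary}\label{cor:classical}
(a) If $\ull+\uhh\le1$, then EDF, that is, EDF-VD with $x=1$, is correct.
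(b) If $\ulh=0$ and $x\in(0,1]$ satisfies \eqref{eq:old}, then EDF-VD is correct.
\end{corollary}
\begin{proof}
In (a), $\sigma_1\ge e$ and $\sigma_2\ge m$. In (b), $\sigma_1,\sigma_2\ge0$ and $me=0$.
\end{proof}

\subsection{Restoring the Original Test}
To keep \eqref{eq:old} when $m>0$, we stop mandatory work from piling up.

\begin{definition}
For $m<1$, \emph{EDF-VD with reservation} divides the processor into two shares. The share
of speed $m$ serves each LO job at the constant rate $u_i^{HI}$ throughout its window. The
share of speed $1-m$ runs EDF-VD on the \emph{residual task set}. In this set HI tasks are
unchanged, and each LO job asks for $(u_i^{LO}-u_i^{HI})T_i$ units in LO mode and none in
HI mode. A LO job receives the service of both shares, and service that it no longer needs
is left idle.
\end{definition}

\begin{theorem}\label{thm:res}
If $x\in(0,1]$ satisfies \eqref{eq:old}, then EDF-VD with reservation correctly schedules
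the IMC task set. In particular, if $\ull+\uhh>1$ and $\ulh<\ull<1$, this holds for every
$x$ with
\begin{equation}\label{eq:range}
\frac{\uhl}{1-\ull}\le x\le\frac{1-\uhh-\ulh}{\ull-\ulh}.
\end{equation}
\end{theorem}
\begin{proof}
Condition \eqref{eq:old} can be written as
\[
\ell+h/x\le1-m,\qquad x\ell+\uhh\le1-m .
\]
Thus $m<1$. After division by the speed $1-m$, these inequalities are the hypothesis of
Corollary~\ref{cor:classical}(b) for the residual set. So all HI jobs meet their deadlines,
and each LO job with deadline at most $s$ is offered $C_i^{LO}-C_i^{HI}$ units within its
window. The reservation offers every LO job a further $u_i^{HI}T_i=C_i^{HI}$ units within
its window. This proves correctness. Under the additional hypotheses, \eqref{eq:range} is a
rearrangement of \eqref{eq:old} and implies $0<x<1$.
\end{proof}

Corollary~\ref{cor:classical}(a) and Theorem~\ref{thm:res} together cover every task set and
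every scaling factor in \cite[Theorem~3]{Liu16}.

Fluid sharing is unnecessary if all periods and release times are integers. In each interval
$[j,j+1)$, run the residual schedule at full speed for $1-m$ time units, and then give
$u_i^{HI}$ time units to each LO task. No job is released strictly inside the interval, and
the choices of EDF-VD depend only on the releases and the work done so far. Hence each job has
been offered the same service as before at every integer time, including its deadline.

\section{Speedup Factor}\label{sec:speed}
An algorithm has \emph{speedup factor at most $f$} if, at unit speed, it correctly schedules
every task set that a clairvoyant scheduler can handle at speed $1/f$. As usual, the
clairvoyant scheduler owes the LO budgets in runs without an overrun and the HI budgets in
runs with one. Implicit-deadline tasks are feasible on one processor exactly when their
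utilization is at most its speed \cite{LL73}. So the task sets in question are those with
$\max\{U^{LO},U^{HI}\}\le1/f$.

Following \cite{Liu16}, write $\ull=b$, $\ulh=\lambda b$, $\uhh=c$ and $\uhl=\alpha c$, where
$\alpha\in(0,1]$ and $\lambda\in[0,1]$. If $\alpha=\lambda=1$, the modes coincide and EDF is
optimal, so assume $\alpha\lambda<1$. Define
\[
g=\frac{\sqrt{4\alpha-3\alpha^2}-\alpha}{2},\qquad
k=\frac{1-\lambda}{1-\alpha\lambda},\qquad f=1+gk .
\]

\begin{theorem}\label{thm:speed}
If $\max\{U^{LO},U^{HI}\}\le1/f$, then \eqref{eq:old} holds with $x=\alpha/(\alpha+g)$. Hence
EDF-VD with reservation, using this $x$, has speedup factor at most $f$. The maximum of $f$ is
$4/3$, attained at $\alpha=\frac13$, $\lambda=0$.
\end{theorem}
\begin{proof}
The number $g$ is the nonnegative root of $g(g+\alpha)=\alpha(1-\alpha)$. Thus $0<x\le1$,
$\alpha/x=\alpha+g$ and $x(1-\alpha)=g$. Put $P=U^{LO}=b+\alpha c$, $Q=U^{HI}=\lambda b+c$
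and $\Delta=1-\alpha\lambda$. Then $\Delta b=P-\alpha Q$ and $\Delta c=Q-\lambda P$, so the
two left sides of \eqref{eq:old} are
\begin{align*}
P+gc&=(1-g\lambda/\Delta)\,P+(g/\Delta)\,Q,\\
Q+x(1-\lambda)b&=xk\,P+(1-\alpha xk)\,Q .
\end{align*}
All four coefficients are nonnegative, because $g\le1-\alpha\le\Delta$ and $0\le k\le1$. In
each line they sum to $f$. So both left sides are at most $f\max\{P,Q\}\le1$, and
Theorem~\ref{thm:res} applies.

Finally, $\frac13(\frac13+\alpha)-\alpha(1-\alpha)=(\alpha-\frac13)^2\ge0$. Hence
$g\le\frac13$, with equality at $\alpha=\frac13$. Also $k=1$ at $\lambda=0$.
\end{proof}

This $f$ is the function of \cite[Theorem~4]{Liu16}. To see this, let
$N_\pm=2-\alpha\lambda-\alpha\pm(1-\lambda)\sqrt{4\alpha-3\alpha^2}$. Then $f=N_+/(2\Delta)$
and $N_+N_-=4(1-\alpha)(1-\alpha+\alpha\lambda-\alpha\lambda^2)$. For $\alpha<1$ we get the
expression given there,
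\[
f=\frac{2(1-\alpha)(1-\alpha+\alpha\lambda-\alpha\lambda^2)}{(1-\alpha\lambda)\,N_-}.
\]

The bound $f$ fails without the reservation. The task set of Table~\ref{tab:ex} has
$\alpha=\frac19$ and $\lambda=\frac4{11}$, so $f<1.18$ and
$\max\{U^{LO},U^{HI}\}=\frac{53}{63}<1/f$. Yet EDF-VD fails on it for every $x\in(0,1]$. For
the unmodified algorithm we can prove the following.

\begin{theorem}\label{thm:32}
If $\max\{U^{LO},U^{HI}\}\le\frac23$, then \eqref{eq:new} holds for some $x\in(0,1]$. Hence
EDF-VD, with $x$ chosen as in the proof, has speedup factor at most $3/2$.
\end{theorem}
\begin{proof}
Put $u=\frac23-m-h$, $A=\frac13+h$ and $B=\frac13+m$. The hypothesis says that
$\ell,e\le u$, so
\[
\sigma_1\ge A-h/x,\qquad \sigma_2\ge B-xu .
\]
If $u\le\frac13$, take $x=1$, which gives $\sigma_1\ge e$ and $\sigma_2\ge m$. Otherwise
$h,m<\frac13<u$, so $hB<uA$, and we take $x=\sqrt{hB/(uA)}$. With
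$\rho=\sqrt{AB}-\sqrt{hu}$, the two bounds become $\sigma_1\ge\rho\sqrt{A/B}$ and
$\sigma_2\ge\rho\sqrt{B/A}$. The identity
\begin{multline*}
AB-u\bigl(\sqrt h+\sqrt m\bigr)^2\\
=\bigl(h+m+\sqrt{hm}-\tfrac13\bigr)^2+\tfrac13\bigl(\sqrt h-\sqrt m\bigr)^2
\end{multline*}
shows that $\rho\ge\sqrt{mu}$. Therefore $\sigma_1,\sigma_2\ge0$ and
$\sigma_1\sigma_2\ge mu\ge me$.
\end{proof}

\section{Extension to the Elastic Mixed-Criticality Model}\label{sec:emc}
In the elastic model \cite{SZ13}, a LO task keeps the budget $C_i^{LO}$ in HI mode, but its
period grows to $T_i^{max}\ge T_i$. If a LO job is released at $r$ and $r+T_i>s$, then its
deadline and the earliest next release both move to $r+T_i^{max}$. Accordingly
$u_i^{HI}=C_i^{LO}/T_i^{max}$ for LO tasks.

Theorem~5 of \cite{Liu16} claims that \eqref{eq:old} suffices for EDF-VD in this model too.
For a counterexample, take Table~\ref{tab:ex} with $T_1^{max}=340$ and $T_2^{max}=35$ in place
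of the reduced budgets. At $x=\frac13$ the left sides of \eqref{eq:old} are $\frac{20}{21}$ and
$\frac{69}{70}$, and $19$ units are again due in $[18,36]$. The same repair works, with the
reservation serving each LO job until its possibly extended deadline.

\begin{theorem}\label{thm:emc}
Theorems~\ref{thm:res} and~\ref{thm:speed} hold for elastic task sets under EDF-VD with
reservation.
\end{theorem}
\begin{proof}
The windows of a task still do not overlap, so the reservation needs speed at most $m$. The
residual set is correctly scheduled, as in Theorem~\ref{thm:res}. A LO job with $r+T_i\le s$ is
offered $u_i^{HI}T_i+(u_i^{LO}-u_i^{HI})T_i=C_i^{LO}$ units by its deadline. Any other LO job is
offered $u_i^{HI}T_i^{max}=C_i^{LO}$ units by the reservation alone. The proof of
Theorem~\ref{thm:speed} involves only the four utilizations, and a clairvoyant scheduler still
needs speed at least $\max\{U^{LO},U^{HI}\}$.
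\end{proof}

\section{Conclusions}\label{sec:concl}
The test \eqref{eq:old} is not sufficient for EDF-VD when low-criticality tasks keep a degraded
service. Two busy windows give the sufficient test \eqref{eq:new} for the IMC model, with
speedup factor at most $3/2$. Its classical special case, applied on a slower processor, shows
that \eqref{eq:old} and its speedup function are valid once the degraded service has its own
reservation. We do not claim that \eqref{eq:new} is necessary, and we leave open whether
unmodified EDF-VD, with the best choice of $x$, has speedup factor $4/3$ in the IMC model.

\end{document}
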